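# Online Graph Learning With Bounded Memory: The Minimax Tracking Rate up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online methods that learn a graph from smooth signals usually store one number per pair of nodes. We ask how well a changing graph on $d$ nodes can be tracked with only $S$ bits, where $d\le S\le cd^2$ for a small constant $c$. For independent Gaussian smooth signals, we determine the minimax tracking error up to factors polylogarithmic in $d$, the horizon, and a known bound on the spectral range of the Laplacians. The result covers abrupt switches and gradual drift of connected weighted graphs, with no sparsity or degree assumption. It holds for a logarithmic form of the symmetrized Stein loss and for the largest log-ratio error of the effective resistances. For a fixed graph, error $\varepsilon$ takes about $d/\varepsilon$ bits and then about $\varepsilon^{-2}(1+d^2/(S+\varepsilon^4S^2))$ signals. One algorithm attains the rate without knowing the number of switches or the amount of drift. It learns a compressed table of all effective resistances directly from the signals.**

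***Index Terms*—Graph learning, online learning, memory constraints, effective resistance, minimax analysis**

## I. Introduction

Graph learning infers a network from signals that vary little across its edges [2], [3]. When the signals arrive sequentially and the network changes, the estimate must be revised online [4]–[6]. Zhang and Wang [1] observed that fixed model parameters do not suit a changing graph, and proposed to combine several experts. Their guarantee compares smoothness losses with those of the best expert and uses a known number of switches. Their experts share a running table of $d(d-1)/2$ squared differences, although one signal has only $d$ entries. This raises the question studied here: how close can an online learner stay to the true graph, given its memory and without being told how the graph changes?

Two sides of this question have been studied separately. Without a memory limit, Pavez [7] showed that $n$ signals from any fixed connected graph give symmetrized Stein loss $\mathcal O(\sqrt{\log d/n})$. Soloff *et al.* [8] proved this rate minimax for M-matrices in high dimension. On the memory side, Dagan and Shamir [9] obtained a tight tradeoff for detecting one correlated Gaussian pair, for correlations below about $d^{-3}$. Recent work treats other planted problems and noisy parities [10]–[12]. These results do not give a small-memory learner for a graph that may be dense and badly conditioned.

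We determine the joint effect of memory, switches, and drift, up to logarithmic factors. The main step is to replace the quadratic table by a sketch of about $d/\varepsilon$ bits that returns every entry within a factor $1\pm\varepsilon$. General Euclidean distance tables need about $d/\varepsilon^2$ bits when $\varepsilon\ge d^{-0.49}$ [13]. Resistance sketches of size about $d/\varepsilon$ are known [14], [15], but they are built from the edges of the graph, which a learner does not have. Ours is built from noisy resistances alone. We then prove a matching lower bound for all online algorithms.

Several ingredients come from earlier work: greedy conditioning in Gaussian free fields [16], [17], region growing [18], reweighting and median boosting [19], [20], and adaptation by intersecting confidence intervals [21]. The lower bound truncates computation paths, an idea used by Raz [22].

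## II. Problem Formulation

### A. Batch Graph Learning From Smooth Signals

Let $\mathbf L$ be the Laplacian of a connected graph with weights $w_e\ge0$ on the $p=d(d-1)/2$ node pairs. A smooth signal is $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf L^\dagger)$. The table
$$R_{ij}(\mathbf L)=\mathbb E(\mathbf x[i]-\mathbf x[j])^2$$
consists of the effective resistances. It is a metric [23], and $\sum_ew_eR_e=\operatorname{tr}(\mathbf L\mathbf L^\dagger)=d-1$. We compare tables and graphs by
$$\Delta(z,z')=\max_e\Big|\log\frac{z_e}{z'_e}\Big|,\qquad 
\mathcal D(\widehat{\mathbf L},\mathbf L)=\log\frac{\operatorname{tr}(\widehat{\mathbf L}\mathbf L^\dagger)+\operatorname{tr}(\mathbf L\widehat{\mathbf L}^\dagger)}{2(d-1)}.$$
Thus $\exp(\mathcal D)-1$ is the symmetrized Stein loss of [7].

A positive table $z$ is turned into a graph $\mathbf L[z]$ by the convex program
$$\min_{\mathbf w\ge0}\ \sum_ez_ew_e-\log{\det}^\dagger\mathbf L(\mathbf w),\tag{1}$$
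where $\det^\dagger$ is the product of the $d-1$ largest eigenvalues. Its optimality conditions state that $R_e(\mathbf L[z])\le z_e$, with equality on its edges [7]. Put $\delta=\Delta(z,R(\mathbf L))$. The two traces in $\mathcal D(\mathbf L[z],\mathbf L)$ are $\sum_e\widehat w_eR_e(\mathbf L)$ and $\sum_ew_eR_e(\mathbf L[z])$, and each is at most $\mathrm e^\delta(d-1)$. Hence
$$\mathcal D(\mathbf L[z],\mathbf L)\le\Delta(z,R(\mathbf L)).\tag{2}$$

### B. Problem Statement

Signals $\mathbf x_1,\dots,\mathbf x_T$ arrive one at a time from graphs $\mathbf L_1,\dots,\mathbf L_T$. An *$S$-bit learner* keeps a state $M_t\in\{0,1\}^S$, computed from $M_{t-1}$, $\mathbf x_t$, the time $t$, and randomness independent of the data. Its estimate, a table $\widehat z_t$ or a graph $\widehat{\mathbf L}_t$, is a function of $M_t$, $t$, and the randomness. Its *tracking error* is
$$\frac1T\sum_{t=1}^T\mathbb E\,\Delta(\widehat z_t,R(\mathbf L_t))\qquad\text{or}\qquad\frac1T\sum_{t=1}^T\mathbb E\,\mathcal D(\widehat{\mathbf L}_t,\mathbf L_t).\tag{3}$$

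The nonzero Laplacian eigenvalues lie in $[1/U,U]$ for a known $U\ge2$. Write $\ell=\log(dTU)$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide fixed powers of $\ell$, and $C,c$ denote positive absolute constants that may change between occurrences. The basic rate is
$$\Psi(n)=\max\left\{\frac1{\sqrt n},\ \frac dS,\ \min\left[\frac d{\sqrt{nS}},\Big(\frac{d^2}{nS^2}\Big)^{1/6}\right]\right\}.\tag{4}$$

## III. The Proposed Algorithm

As in [1], several experts run in parallel. Here each expert works on its own time scale and produces a compressed table.

### A. Expert Algorithm

An expert has an accuracy parameter $\eta$ and stores numbers with $\mathcal O(\ell)$ bits.

**Passes.** A *pass* reports one estimate of each $R_{ij}$, as a stream. Split the nodes into groups of size at most $s$. For each pair of groups, possibly equal, read $n_0=\lceil C\ell/\eta^2\rceil$ new signals and report the averages of $(\mathbf x[i]-\mathbf x[j])^2$ between them. This takes either $\mathcal O(s^2)$ running sums or $\mathcal O(sn_0)$ raw entries. Use the cheaper option and the largest $s\le d$ that fits in half of the expert's memory.

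**Clusters.** Store the first $\lceil C\ell\rceil$ signals. They define a crude table $z^0$, whose entries are computed when needed. For each power of two $r\in[1/U,8U]$, join $i$ and $j$ if $z^0_{ij}\le r$. In this auxiliary graph, repeat the following until no node remains:

1. Pick a remaining node, and let $B_k$ be its ball of $k$ hops among the remaining nodes.
2. Take the least $k\ge0$ with $|B_{k+1}|\le2|B_k|$.
3. Record $B_{k+1}$ as a cluster and delete $B_k$.

The clusters of scale $r$ have total size at most $2d$ and radius at most $1+\log_2d$. Every joined pair lies in one of them. Within such a cluster, all table values are divided by $4r(1+\log_2d)$.

**Sketch.** Order the nodes of a cluster and cut them into consecutive *blocks* of size $2^l$ at each level $l\ge0$, allowing a shorter last block. Two blocks that merge at the next level are *siblings*. Let $Q$ be the least odd integer with $Q\ge4\log_2d$.

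We define an array $\widetilde R$, not necessarily symmetric, starting from $\widetilde R(j,j)=0$. For a block $W$ and each node $a$ of its sibling, store the coefficients of $Q$ functions
$$f_k(j)=c_k+\sum_{b\in W}\mathbf h_k[b]\,\widetilde R(b,j),\qquad j\in W,\tag{5}$$
where $|c_k|\le1$ and $\mathbf h_k$ is a sparse probability vector. Let $\widetilde R(a,j)$ be the median of $f_1(j),\dots,f_Q(j)$, rounded to a multiple of $\eta$. The array itself is never stored. Its column $j$ is computed by moving up through the blocks containing $j$.

**Fitting.** Levels are fitted in increasing order, and all pairs $(a,W)$ at a level share $Q$ passes. At level $l$, put
$$\delta_l=l(2Q+17)\eta,\qquad\theta_k=\delta_l+(14+2k)\eta,\qquad K=\lceil C(\ell/\eta+\ell^6)\rceil.$$
In the $k$th pass, which reports values $z^k_{aj}$, give $j\in W$ the weight
$$\omega_k(j)=2^{\#\{i<k\,:\,|f_i(j)-z^k_{aj}|>\theta_k\}}.\tag{6}$$
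Use reservoir sampling to draw $K$ independent nodes with probabilities proportional to $\omega_k$. Keep the set $J$ of drawn nodes and their reported values. Then choose $c_k$ and $\mathbf h_k$, supported on $J$, such that
$$|f_k(j)-z^k_{aj}|\le\delta_l+2\eta\qquad\text{for all }j\in J.\tag{7}$$
If this fails or a number overflows, the expert returns a constant table.

**Output.** For a pair $\{i,j\}$, take the least scale $r\ge z^0_{ij}$ and a cluster of that scale containing the pair. Undo the normalization of $\widetilde R(i,j)$ and clip it to $[2/U,2U]$, the range of all true resistances.

### B. Expert-Tracking Algorithm

For $2^i\le T$, set $\eta_i=\ell^{C_1}\Psi(2^i)$ and $\varepsilon_i=\ell^4\eta_i$, where $C_1$ is a large absolute constant. Expert $i$ is *active* if $\varepsilon_i\le1$. It restarts after every $2^i$ signals and retains its last completed table $\widehat z^{\,i}$ in compressed form.

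---
**Algorithm 1** Online graph learning with bounded memory

**Input:** $d,T,U,S$

For $t=1,\dots,T$, pass $\mathbf x_t$ to every active expert. To evaluate entry $e$ of $\widehat z_t$:

1. Set $I=[\log(2/U),\log(2U)]$.
2. Visit the experts with a completed table in increasing order of $i$. Intersect $I$ with $[\log\widehat z^{\,i}_e-\varepsilon_i,\ \log\widehat z^{\,i}_e+\varepsilon_i]$, stopping before $I$ would become empty.
3. Return the exponential of the midpoint of $I$.

**Output:** the table $\widehat z_t$ and, on request, the graph $\widehat{\mathbf L}_t=\mathbf L[\widehat z_t]$.

---

Problem (7) is a matrix game with $\mathcal O(|J|)$ strategies per player and bounded payoffs. We will show that it is feasible with slack $\eta$, so multiplicative weights [24] solves it in polynomial time. Updates and table queries therefore take time polynomial in $d$ and $\ell$, and their workspace fits within the $S$ bits. The workspace of the optional read-out (1) is not counted.

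## IV. Minimax Tracking Analysis

We make the following assumptions.

**A1.** The graphs $\mathbf L_t$ are connected and fixed in advance, with nonzero eigenvalues in $[1/U,U]$. The signals $\mathbf x_t\sim\mathcal N(\mathbf 0,\mathbf L_t^\dagger)$ are independent.

**A2.** At most $m$ transitions, called switches, are unrestricted. Over the other transitions, the changes $\Delta(R(\mathbf L_{t+1}),R(\mathbf L_t))$ sum to at most $V$. Here $0\le m<T$ and $v:=V/T\le1$.

**A3.** The dimension $d$ exceeds an absolute constant, and $d\le S\le d^2/4800$.

**Theorem 1.** *Under **A1**–**A3**, let*
$$\Gamma=\min_{1\le n\le T/(m+1)}\{\Psi(n)+nv\},$$
*where $n$ is real. For either loss in (3), the smallest worst-case tracking error of an $S$-bit learner lies between $\ell^{-C}\Gamma$ and $\ell^{C}\Gamma$. Algorithm 1 attains the upper bound without knowing $m$ or $V$. The lower bound holds even when all nonzero eigenvalues lie in $[1/2,2]$.*

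*Proof.* See the supplementary material. □

Solving $\Psi(\varepsilon/v)\le\varepsilon$ gives the explicit form
$$\Gamma\asymp\Psi\Big(\frac T{m+1}\Big)+v^{1/3}+\min\left\{\Big(\frac{vd^2}S\Big)^{1/3},\Big(\frac{vd^2}{S^2}\Big)^{1/7}\right\}.$$
Ignoring logarithms, this separates three memory regimes for a fixed graph and a target error $\varepsilon\ge1/d$.

| Memory $S$ | Signals needed |
|---|---|
| below $d/\varepsilon$ | no number suffices |
| from $d/\varepsilon$ to $\min\{d^2,d/\varepsilon^2\}$ | $\min\{d^2/(\varepsilon^2S),\ d^2/(\varepsilon^6S^2)\}$ |
| at least $\min\{d^2,d/\varepsilon^2\}$ | $\varepsilon^{-2}$ |

Thus the best sample size requires as much memory as the full table or a window of raw signals, whichever is smaller. With fewer bits, every graph can still be learned, at the stated cost in signals. Conditioning enters only through $\log U$.

The sketch is also useful beyond (1). It preserves the smoothness $\sum_ew_eR_e$ of every candidate graph to relative accuracy, so it can replace the table in [1], [3] for all model parameters at once. Moreover, signals with covariance $\mathbf L^\dagger+\sigma^2\mathbf I$ have the same differences, in law, as smooth signals on the Laplacian $\mathbf L(\mathbf I+\sigma^2\mathbf L)^{-1}$. Under white noise, the upper bound therefore applies to that Laplacian.

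## V. Conclusion

For independent Gaussian smooth signals and memory between $d$ and a constant fraction of $d^2$, we determined the minimax error of online graph learning up to logarithmic factors. The rate is attained by learning a compressed resistance table on several time scales. We have not optimized the logarithmic factors or tested the algorithm numerically.

## Supplementary Material

By (2), it suffices to prove the upper bound for $\Delta$ and the lower bound for $\mathcal D$. We use four immediate facts: $\Psi(1)=1$, $\Psi\ge1/d$, $\Psi$ is nonincreasing, and $\sqrt n\,\Psi(n)$ is nondecreasing.

### A. Accuracy of One Expert

Random sampling approximates an average of rows of a bounded table with about $\eta^{-2}$ rows. For resistance tables, $\mathcal O(1/\eta)$ rows suffice.

**Lemma 1.** *Let $R$ be the resistance table of a connected graph, and let $\boldsymbol\mu$ be a probability vector.*

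*(a) For each nonempty node set $A$, there is a probability vector $\boldsymbol\mu^A$ on $A$ such that $R\boldsymbol\mu^A-R\boldsymbol\mu$ equals a constant $c_A$ on $A$.*

*(b) Suppose $\boldsymbol\mu$ is supported on a set $W$ of resistance diameter at most one, and $0<\eta\le1$. Then some $A\subseteq W$ with $|A|\le5/\eta$ satisfies $|R\boldsymbol\mu^A-R\boldsymbol\mu-c_A|\le2\eta$ on all of $W$.*

*Proof.* Delete the rows and columns of $\mathbf L$ indexed by $A$, invert, and pad with zeros to obtain $\mathbf G_A$. The inverse of a positive definite M-matrix is entrywise nonnegative, so $\mathbf G_A\ge0$. Put
$$\mathbf g_A=\mathbf G_A\boldsymbol\mu,\qquad\boldsymbol\mu^A=\boldsymbol\mu-\mathbf L\mathbf g_A.$$
Outside $A$ we have $\mathbf L\mathbf g_A=\boldsymbol\mu$. On $A$ we have $\mathbf L\mathbf g_A\le0$, because $\mathbf g_A\ge0$ vanishes there. The entries of $\mathbf L\mathbf g_A$ sum to zero, so $\boldsymbol\mu^A$ is a probability vector on $A$.

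For a vector $\boldsymbol\nu$ with zero sum, $R\boldsymbol\nu+2\mathbf L^\dagger\boldsymbol\nu$ is constant. Hence
$$R\boldsymbol\mu^A-R\boldsymbol\mu=c_A\mathbf 1+2\mathbf g_A,$$
which proves (a).

For (b), start from $A=\{o\}$ with $o\in W$. Then $\mathbf G_A[jj]=R_{oj}\le1$ on $W$, so $\mathbf g_A\le1$ on $W$ by Cauchy–Schwarz. While $\max_W\mathbf g_A>\eta$, add a maximizer $j$ to $A$. The update
$$\mathbf G_{A\cup\{j\}}=\mathbf G_A-\mathbf G_A\mathbf e_j\mathbf e_j^\top\mathbf G_A/\mathbf G_A[jj]$$
shows that $\mathbf G_A$ and $\mathbf g_A$ decrease entrywise. It also shows that the energy $\boldsymbol\mu^\top\mathbf G_A\boldsymbol\mu\ge0$ drops by at least $\mathbf g_A[j]^2$.

The energy equals $\boldsymbol\mu^\top\mathbf g_A$, so it is at most $\max_W\mathbf g_A$. Consequently, at most $2\tau/\tau^2$ steps start with this maximum in $(\tau,2\tau]$. Summing over $\tau=\eta,2\eta,4\eta,\dots$ gives $|A|\le1+4/\eta$. □

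**Lemma 2.** *Let $W$ have resistance diameter at most one, and let $1/d\le\eta\le1$. Suppose $|\widetilde R-R|\le C\eta\log^2d$ on $W\times W$. Then the class of all functions (5), with arbitrary probability vectors, has a $5\eta$-net in the maximum norm whose size has logarithm $\mathcal O(\ell/\eta+\ell^6)$.*

*Proof.* Write such a function as $c+R\mathbf h+(\widetilde R-R)^\top\mathbf h$. By Lemma 1(b), the first two terms are within $2\eta$ of $c-c_A+R\mathbf h^A$, where $|c_A|\le1$. Round $c-c_A$ to a multiple of $\eta$ and the entries of $\mathbf h^A$ to multiples of $\eta^2/5$. This costs another $2\eta$ and leaves $\exp(\mathcal O(\ell/\eta))$ possibilities.

For the last term, use Maurey's sampling argument. Average $\mathcal O(\log^5d)$ rows of $\widetilde R-R$ drawn from $\mathbf h$. By Hoeffding's inequality, some such average has error at most $\eta$ in every column. There are $\exp(\mathcal O(\log^6d))$ such averages. □

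**Proposition 1.** *Let $n\le T$ and $\eta=\ell^{C_1}\Psi(n)\le\ell^{-4}$. The expert finishes within $n$ signals using $S/\ell^2$ bits. Fix a graph as in **A1**, with table $R$. If every graph during the run satisfies $\Delta(R(\mathbf L_t),R)\le\eta/8$, then the output satisfies $\Delta(\widehat z,R)\le\ell^4\eta$ with probability at least $1-(dT)^{-2}$.*

*Proof.* *Resources.* There are $\mathcal O(d\ell^2)$ pairs $(a,W)$, each storing $\mathcal O(QK)$ numbers. The games (7) are solved one at a time and have $\mathcal O(dK)$ entries. These use $\widetilde{\mathcal O}(d/\eta)$ bits, which fit because $\eta\ge\ell^{C_1}d/S$.

The group size is $s=\min\{d,\widetilde\Omega(\sqrt S+\eta^2S)\}$. The $\mathcal O(\log^2d)$ passes therefore read
$$\widetilde{\mathcal O}\left(\eta^{-2}+\min\Big\{\frac{d^2}{\eta^2S},\frac{d^2}{\eta^6S^2}\Big\}\right)$$
signals. By (4), this is at most $n$ when $C_1$ is large.

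*Reported values.* By Bernstein's inequality for Gaussian squares and a union bound, the following holds with probability at least $1-\mathrm e^{-3\ell}$, including rounding. No signal overflows, $z^0$ is within a factor two of $R$, and every pass reports every entry within a factor $1\pm\eta$. Fix such signals. By the triangle inequality, each normalized cluster has resistance diameter at most one. Its reported values thus have additive error at most $\eta$.

*Induction on levels.* We show that $|\widetilde R-R|\le\delta_l$ within all blocks of level $l$. This is true for $l=0$. Assume it at level $l$, and fix $(a,W)$ and a round $k$. Lemma 1(a), with $\boldsymbol\mu=\mathbf e_a$ and $A=J$, gives a function (5) whose error in (7) is at most $\delta_l+\eta$. So (7) is feasible with slack $\eta$.

Take the net of Lemma 2. Call a net function $f$ *bad* if the set
$$\{j:|f(j)-R_{aj}|>\delta_l+8\eta\}$$
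carries more than $1/8$ of the weight $\omega_k$. The sample misses this set with probability at most $(7/8)^K$. By the choice of $K$, it meets the set of every bad function, except with probability $\mathrm e^{-6\ell}$.

The net function nearest to $f_k$ has error at most $\delta_l+8\eta$ on $J$, so it is not bad. Hence $|f_k(j)-R_{aj}|\le\delta_l+13\eta$ outside a set carrying at most $1/8$ of the weight.

For the analysis, put $z^{Q+1}=R$. Successive reports differ by at most $2\eta$, and $\theta_{k+1}=\theta_k+2\eta$. Thus an index $i<k$ counted in (6) in round $k+1$ was also counted in round $k$. The new index $k$ is counted only on the exceptional set above. The total weight therefore grows by a factor at most $9/8$ per round, and
$$\#\{k\le Q:|f_k(j)-R_{aj}|>\theta_{Q+1}\}\le\log_2d+Q\log_2(9/8)<Q/2$$
for every $j\in W$. The rounded median has error at most $\theta_{Q+1}+\eta=\delta_{l+1}$. A union bound over all pairs and rounds completes the induction.

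*Output.* The final normalized error is $\mathcal O(\eta\log^2d)$. A pair answered at scale $r$ has $R_{ij}\ge r/4$, so its relative error is $\mathcal O(\eta\log^3d)\le\ell^4\eta/2$. This gives the stated bound on $\Delta$. □

### B. Upper Bound in Theorem 1

There are at most $2\ell$ experts, each holding two sketches, so the memory is at most $S$.

Call $t$ *$i$-good* if $t\ge2^{i+1}$ and the window $(t-2^{i+1},t]$ contains no switch and has total variation at most $\eta_i/8$. An $i$-good time is also $i'$-good for $i'<i$. By counting and Markov's inequality, the fraction of times that are not $i$-good is at most
$$\pi_i=2^{i+1}\left(\frac{m+1}T+\frac{8v}{\eta_i}\right).$$

Let $t$ be $i$-good. Proposition 1 applies, with $R=R(\mathbf L_t)$, to the last completed run of every active expert up to $i$. Outside its failure events, all their intervals contain the truth, so the loss is at most $2\varepsilon_i$ if expert $i$ is active. The loss never exceeds $2\ell$, so it is at most $2\ell\varepsilon_i$ whether or not expert $i$ is active. The failure events contribute $\widetilde{\mathcal O}(1/d)$ to the expected loss.

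Fix $1\le n\le T/(m+1)$ and put $k=\lfloor\log_2n\rfloor$. Classify each time by the least $i\le k$, if any, for which it is not $i$-good. Since $\varepsilon_{i-1}\le2\varepsilon_i$ and $\varepsilon_0\ge1$, the tracking error is
$$\widetilde{\mathcal O}\Big(\varepsilon_k+\sum_{i\le k}\varepsilon_i\pi_i\Big)
=\widetilde{\mathcal O}\Big(\Psi(n)+\sum_{i\le k}\Big[\frac{2^i\Psi(2^i)}n+2^iv\Big]\Big)
=\widetilde{\mathcal O}(\Psi(n)+nv).$$
Minimizing over $n$ proves the upper bound. □

### C. A Tool for the Lower Bound

We need a bound of the type in [9], for correlations of order $1/d$ and above. For $e=\{i,j\}$, let $\mathbf J_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$.

**Lemma 3.** *Let $n\le2T$ and $|\rho_e|\le\rho\le\ell^{-2}$. Let $P_0$ and $P_e$ be the joint laws of the randomness and the state of an $S$-bit learner after $n$ independent samples from $\mathcal N(\mathbf 0,\mathbf I)$ and $\mathcal N(\mathbf 0,\mathbf I+\rho_e\mathbf J_e)$, respectively. Then*
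$$\sum_e\mathrm{TV}(P_e,P_0)\le p/50+\ell^Cn\rho^2(S+\rho^4S^2).$$

*Proof.* We may fix the randomness.

*Step 1: bounded kernels.* Let $\mu$ be the standard normal law conditioned on $[-B,B]$, where $B^2=40\ell$. Let $\lambda_e(x,y)$ be the density ratio of a $\rho_e$-correlated standard normal pair to an independent pair. On $[-B,B]^2$, both $\lambda_e-1$ and its partial derivatives are $\mathcal O(\rho\ell)$.

Center $\lambda_e$ in both variables under $\mu$ to obtain $k_e$. This kernel has mean zero in each variable. It is bounded by $r=C\rho\ell\le1$ and is $r$-Lipschitz in each variable. Moreover,
$$\int\lambda_e(x,y)\,d\mu(y)=\frac{\Pr(|\mathcal N(\rho_ex,1-\rho_e^2)|\le B)}{\Pr(|\mathcal N(0,1)|\le B)}=1+\mathcal O(\mathrm e^{-5\ell}),$$
so $1+k_e=\lambda_e+\mathcal O(\mathrm e^{-5\ell})$. We may thus replace the sample laws by $\mu^d$ and $(1+k_e)\mu^d$, changing each total variation by $\mathcal O(\mathrm e^{-4\ell})$. Expectations below are under $\mu^d$. Put $\theta=1/(200\ell)$.

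*Step 2: a state favors few pairs.* Let $I$ be an interval of $w\le n$ times. Let $u_{t,e}\in[0,2]$ depend only on the first $t$ samples, and let $M$ be a function of the samples with at most $2^S$ values. Define
$$Y_e=\sum_{t\in I}u_{t-1,e}k_e(\mathbf x_t),\qquad b_e=\mathbb E[Y_e\mid M],\qquad\beta=\sum_e\mathbb E[b_e\mathbb 1\{b_e>\theta\}].$$
We claim that
$$\beta\le\ell^Cw\rho^2(S+\rho^4S^2)+6\mathrm e^{-5\ell}.\tag{8}$$

If $wr^2\le\theta^2/(320\ell)$, Azuma's inequality gives $\Pr(Y_e>\theta/2)\le\mathrm e^{-10\ell}$. Jensen's inequality gives $\beta\le2\sum_e\mathbb E(Y_e-\theta/2)_+$. Since $|Y_e|\le2w$, (8) follows. Assume from now on that $wr^2>\theta^2/(320\ell)$.

For a node $i$ and a nonempty set $J\not\ni i$, put
$$Z_{t,i,J}(y)=\sum_{j\in J}u_{t-1,ij}\,k_{ij}(y,\mathbf x_t[j]).$$
Given the past, this is a sum of independent centered terms bounded by $2r$. Hence the conditional mean of $\exp(Z_{t,i,J}(y)^2/(16r^2|J|))$ is at most $\sqrt2$. Taking a grid of spacing $1/d$ in $[-B,B]$ and iterating over $t$, we get
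$$\mathbb E\exp\Big(\sum_{t\in I}\max_{y\in\rm grid}\frac{Z_{t,i,J}(y)^2}{16r^2|J|}\Big)\le\mathrm e^{2\ell w}.$$
Moving to the nearest grid point changes $Z_{t,i,J}$ by at most $2r$. Apply Markov's inequality at probability $\mathrm e^{-10\ell|J|}$ and take a union bound. Except with probability $2\mathrm e^{-8\ell}$,
$$\sum_{t\in I}\|Z_{t,i,J}\|_\infty^2\le Cr^2\ell|J|(w+|J|)\qquad\text{for all }i,J.\tag{9}$$

Now fix a set $F$ of pairs and order the nodes by decreasing degree in $F$. Let $J_i$ be the set of earlier neighbors of $i$. Each has degree at least $|J_i|$, so $|J_i|^2\le2|F|$. Reveal the coordinates of each sample in this order. Then
$$Y_F:=\sum_{e\in F}Y_e=\sum_{t,i}Z_{t,i,J_i}(\mathbf x_t[i])$$
is a sum of martingale differences with predictable bounds $\|Z_{t,i,J_i}\|_\infty$. By Hoeffding's lemma, $\exp(\alpha Y_F-\frac{\alpha^2}2\sum_{t,i}\|Z_{t,i,J_i}\|_\infty^2)$ has mean at most one for every $\alpha$. So the event that (9) holds but
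$$Y_F>Cr\ell\sqrt{S|F|\big(w+\sqrt{|F|}\big)}$$
has probability at most $\mathrm e^{-S-8\ell}$.

Apply this to the at most $2^S$ sets $F(M)=\{e:b_e>\theta\}$. By Young's inequality, except with probability $3\mathrm e^{-8\ell}$,
$$Y_{F(M)}\le\frac\theta2|F(M)|+C\Big(\frac{r^2\ell^2wS}\theta+\frac{r^4\ell^4S^2}{\theta^3}\Big).$$
We always have $Y_{F(M)}\le\mathrm e^{3\ell}$, and $\mathbb EY_{F(M)}=\beta\ge\theta\,\mathbb E|F(M)|$. Take expectations and absorb $\beta/2$. Multiplying the last term by $320\ell wr^2/\theta^2>1$ gives (8).

*Step 3: truncating the likelihood ratio.* Let $t^-$ be $t$ with its lowest nonzero binary digit removed. Starting from $u_{0,e}=1$, define
$$\bar u_{t,e}=\mathbb E[u_{t-1,e}(1+k_e(\mathbf x_t))\mid M_t],\qquad 
b_{t,e}=\mathbb E\Big[\sum_{t^-<s\le t}u_{s-1,e}k_e(\mathbf x_s)\,\Big|\,M_t\Big],$$
and $u_{t,e}=\bar u_{t,e}\mathbb 1\{b_{t,e}\le\theta\}$.

For a function $H$ of the first $s-1$ samples, $\mathbb E[\mathbb E[H\mid M_{s-1}]\mid M_s]=\mathbb E[H\mid M_s]$, because $M_s$ depends only on $M_{s-1}$ and a fresh sample. Using this and $u_{s,e}\le\bar u_{s,e}$ repeatedly gives
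$$\bar u_{t,e}\le\mathbb E[u_{t^-,e}\mid M_t]+b_{t,e}.\tag{10}$$
Thus $\max u_{t,e}\le\max u_{t^-,e}+\theta$. Since $t$ has at most $2\ell$ binary digits, $0\le u_{t,e}\le1.01$.

We have $\mathbb E\bar u_{t,e}=\mathbb Eu_{t-1,e}$. By (10), the mass removed at time $t$ is at most $(3/\theta)\mathbb E[b_{t,e}\mathbb 1\{b_{t,e}>\theta\}]$. Since $\sum_{t\le n}(t-t^-)\le2\ell n$, (8) yields
$$\sum_e(1-\mathbb Eu_{n,e})\le\ell^Cn\rho^2(S+\rho^4S^2)+1.$$
The likelihood ratio $\Lambda_e$ of $M_n$ obeys the same recursion without truncation, so $\Lambda_e\ge u_{n,e}$. The total variation $\mathbb E(\Lambda_e-1)_+$ is therefore at most $0.01+1-\mathbb Eu_{n,e}$. Summing over $e$ proves the lemma. □

### D. Lower Bound for a Fixed Graph

**Proposition 2.** *There is an absolute constant $C_2\ge3$ with the following property. Let $n\le2T$ and $\rho=\max\{16/d,\ \ell^{-C_2}\Psi(n)\}$. There is a prior on Laplacians, depending only on $d$ and $\rho$, such that:*

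*(a) all nonzero eigenvalues lie in $[1/2,2]$, and any two resistance tables are within $C\rho$ in $\Delta$;*

*(b) every $S$-bit learner that reads at most $n$ signals has $\mathbb E\,\mathcal D(\widehat{\mathbf L},\mathbf L)\ge c\rho$.*

*Proof.* *The prior.* Draw $\mathbf a$ uniformly from $[1,1+\rho]^d$. Independently, form a set $E$ by including each pair with probability $q=1/(8\rho d)\le1/128$, conditioned on all degrees being at most $1/(2\rho)$. Since $\rho\le\log^{-3}d$, Chernoff's bound shows that all degrees are at most $1/(4\rho)$ with probability at least $0.99$, even before conditioning. Every admissible $E$ has at most $5qp$ pairs. Set
$$\boldsymbol\Theta=\operatorname{diag}(\mathbf a)-\rho\sum_{e\in E}\mathbf J_e,\qquad\boldsymbol\kappa=\boldsymbol\Theta\mathbf 1,\qquad\mathbf L=\boldsymbol\Theta-\frac{\boldsymbol\kappa\boldsymbol\kappa^\top}{\mathbf 1^\top\boldsymbol\kappa}.$$
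The eigenvalues of $\boldsymbol\Theta$ and the entries of $\boldsymbol\kappa$ lie in $[1/2,2]$. Thus $\mathbf L$ is a Laplacian, and its weight on $e$ is $\rho\mathbb 1\{e\in E\}$ plus a number in $(0,8/d]\subseteq(0,\rho/2]$.

Let $\boldsymbol\Sigma=\boldsymbol\Theta^{-1}$ and let $\boldsymbol\Pi$ project onto $\mathbf 1^\perp$. Multiplication verifies $\mathbf L^\dagger=\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi$, so a signal is the projection of an $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vector. In the Neumann series of $\boldsymbol\Sigma$, the term of order $k\ge1$ has entries at most $\rho2^{1-k}$. Hence $R_{ij}=2+\mathcal O(\rho)$, proving (a).

*From loss to edges.* Let $\lambda_i$ be the generalized eigenvalues of two Laplacians on $\mathbf 1^\perp$. Then $\mathsf d=(\sum_i\log^2\lambda_i)^{1/2}$ is a metric [25]. Since $\lambda+1/\lambda-2\ge\log^2\lambda$, we have $\mathrm e^{\mathcal D}-1\ge\mathsf d^2/(2d)$.

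Let $\mathbf L'$ be a member of the family nearest to $\widehat{\mathbf L}$, and let $\widehat E$ be its set of pairs. Then $\mathsf d(\mathbf L',\mathbf L)\le2\mathsf d(\widehat{\mathbf L},\mathbf L)$. The spectral bounds give
$$\mathsf d(\mathbf L',\mathbf L)^2\ge c\|\mathbf L'-\mathbf L\|_{\rm F}^2\ge c\rho^2|E\triangle\widehat E|.$$
As $\rho^2|E\triangle\widehat E|/d\le1$, it follows that $\mathcal D\ge c\rho^2|E\triangle\widehat E|/d$. It remains to prove
$$\mathbb E|E\triangle\widehat E|\ge qp/4.\tag{11}$$

*Case 1: $\rho\le d/(300S)$.* By **A3**, this includes $\rho=16/d$. It also includes the case $\Psi(n)=d/S$. Here $S\le qp/16$. For a fixed $\widehat E$ and before conditioning, $|E\triangle\widehat E|$ is a sum of independent indicators with mean at least $qp$. It is at most $qp/2$ with probability at most $\mathrm e^{-qp/8}$. Given its randomness, the learner has at most $2^S$ outputs. Hence
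$$\Pr(|E\triangle\widehat E|\le qp/2)\le2^{S+1}\mathrm e^{-qp/8}\le1/2,$$
which gives (11).

*Case 2: otherwise.* By (4), either
$$n\rho^2\le\ell^{-2C_2}\qquad\text{or}\qquad n\rho^2(S+\rho^4S^2)\le2\ell^{-2C_2}d^2.\tag{12}$$
Fix $(\mathbf a,E)$ with all degrees at most $1/(4\rho)$, and take $e=\{i,j\}\notin E$. Let $\zeta\ge1/\rho$ solve $\zeta^2-\zeta/\rho=\Sigma_{ii}\Sigma_{jj}$, and put $\gamma_e=1/(\zeta-\Sigma_{ij})\in(0,2\rho]$. The Woodbury identity gives
$$(\boldsymbol\Sigma+\gamma_e\boldsymbol\Sigma\mathbf J_e\boldsymbol\Sigma)^{-1}
=\boldsymbol\Theta-\rho\mathbf J_e+\frac\rho\zeta\big(\Sigma_{jj}\mathbf e_i\mathbf e_i^\top+\Sigma_{ii}\mathbf e_j\mathbf e_j^\top\big).\tag{13}$$
The right side has parameters $(\phi_e(\mathbf a),E\cup\{e\})$, where $\phi_e$ increases only $a_i$ and $a_j$, each by at most $2\rho^2$. These increments have derivatives $\mathcal O(\rho^2)$ in $(a_i,a_j)$. Consider the box
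$$\mathcal B_e=\{\mathbf a\in[1,1+\rho]^d:\ a_i,a_j\le1+\rho-2\rho^2\},$$
which has probability at least $1-4\rho$. On it, $\phi_e$ is injective, maps into $[1,1+\rho]^d$, and has Jacobian at least $1/2$.

Given a vector $\boldsymbol\xi$, form $\boldsymbol\Sigma\boldsymbol\xi/\sqrt2+\boldsymbol\xi'$, with independent $\boldsymbol\xi'\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma-\boldsymbol\Sigma^2/2)$. This map does not depend on $e$. It sends covariance $\mathbf I$ to $\boldsymbol\Sigma$, and covariance $\mathbf I+2\gamma_e\mathbf J_e$ to the covariance inverted in (13).

Project the result by $\boldsymbol\Pi$ and feed it to the learner. This is the setting of Lemma 3, with correlations at most $4\rho$ and with $\rho_e=0$ for $e\in E$. For large $C_2$, we get $\sum_e\mathrm{TV}(P_e,P_0)\le p/25$. This follows from Pinsker's inequality under the first condition in (12), and from Lemma 3 under the second. Therefore
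$$\sum_{e\notin E:\ \mathbf a\in\mathcal B_e}\Pr_{\phi_e(\mathbf a),\,E\cup\{e\}}(e\notin\widehat E)\ \ge\ \#\{e:\mathbf a\in\mathcal B_e\}-10qp-p/25.$$
Integrating the right side against the prior, over the parameters with degrees at most $1/(4\rho)$, gives at least $p/2$.

Finally, $E\cup\{e\}$ is admissible and has $q/(1-q)$ times the prior mass of $E$. Changing variables by $\phi_e$ in each term gives $\mathbb E|E\setminus\widehat E|\ge q\cdot\frac12\cdot\frac p2$. This proves (11). □

### E. Lower Bound in Theorem 1

Let $n_*$ be the largest real number in $[1,T/(m+1)]$ with $n_*v\le\Psi(n_*)$. It exists because $v\le1=\Psi(1)$. Then $\Gamma\le2\Psi(n_*)$, and either $n_*=T/(m+1)$ or $n_*v=\Psi(n_*)$. Take $\rho$ from Proposition 2 with $n=\lceil n_*\rceil$, so that $\rho\ge\ell^{-C_2}\Gamma/4$.

If $\rho=16/d$, draw one graph from the prior and keep it fixed. Case 1 of Proposition 2 holds for any number of signals, so the expected loss is at least $c\rho$ at every time.

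Otherwise, draw an independent graph every $\lceil n_*\rceil$ steps. There are fewer than $T/n_*$ changes. If $n_*=T/(m+1)$, there are at most $m$, and we count them as switches. If $n_*v=\Psi(n_*)$, their total variation is at most
$$C\rho T/n_*\le\Psi(n_*)T/n_*=V.$$
Thus **A2** holds in both cases.

The state at the start of a segment is independent of that segment's graph, so it can be treated as part of the learner's randomness. Proposition 2 gives expected loss at least $c\rho$ at every time. Some sequence in the support of this prior therefore has tracking error at least $c\rho\ge\ell^{-C}\Gamma$. □
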